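\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\G}{\mathbb{G}_n}
\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\bf Strong Consistency and Cube Root Asymptotics of the Maximum Pseudo $\beta$-Likelihood Estimators for Multivariate Normal Mixture Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The maximum pseudo $\beta$-likelihood estimator is a robust tool for fitting multivariate normal mixtures. Chakraborty, Basu and Ghosh proved its existence and weak consistency under conditions on the true mixture, and left its rate and limit law open. We prove existence for every sample, and strong consistency for the set of population maximizers under every distribution. For almost every true mixture, this set does not contain the true parameter. We then find the limit law at a generic nondegenerate interior maximizer. The exact rate is $n^{-1/3}$, and the limit is the location of the maximum of a Gaussian process. The linear functions of the estimator in an explicit proper subspace are $\sqrt n$-normal, and all others have a cube root limit with a density. For small $\beta$, all the hypotheses are verified for generic well-separated normal mixtures of any order and dimension.
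\end{abstract}

\noindent\textbf{Key Words:} Cube Root Asymptotics, Density Power Divergence, Mixed Rates, Robust Clustering.

\section{Introduction}

Populations made up of several unobserved groups are commonly described by finite mixtures, and normal components are the usual choice for continuous multivariate data (see, e.g., McLachlan and Peel (2000) \cite{peel}). With $k$ groups in dimension $p$, the multivariate normal (MVN) mixture $F_\theta$ has the density
\[
f_\theta(x)=\sum_{j=1}^k\pi_j\phi_j(x),\qquad \phi_j(x)=\phi_p(x,\mu_j,\Sigma_j),
\]
where $\phi_p(\cdot,\mu,\Sigma)$ is the $N_p(\mu,\Sigma)$ density and $\theta$ collects the weights, means and dispersion matrices.

A few outliers can ruin the maximum likelihood fit of this model. Remedies include trimming (Garc\'ia-Escudero et al.\ (2008) \cite{tclust}) and the density power divergence (DPD) of Basu et al.\ (1998) \cite{basu}. Chakraborty et al.\ (2022a) \cite{method} introduced the maximum pseudo $\beta$-likelihood estimator (MPLE$_\beta$), which assigns each observation to its most likely component and scores it there by the DPD. Chakraborty et al.\ (2022b) \cite{source} studied its asymptotics when the true distribution is a $k$-component MVN mixture whose largest weight exceeds $\beta(1+\beta)^{-1-p/2}$. They obtained existence for large samples and, assuming a unique population maximizer, convergence in probability to that maximizer. They posed the rate and the asymptotic distribution as open problems, and we know of no later solution.

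Coretto and Hennig (2025) \cite{coretto} proved consistency of constrained maximum likelihood under general distributions satisfying a moment condition, and also studied well-separated populations. The pseudo $\beta$-likelihood differs from their criterion in being discontinuous. Assignment and scoring use different functions, so the score jumps when an observation changes cluster. The general theory of Nguyen et al.\ (2026) \cite{nguyen} for discontinuous criteria gives the bound $n^{-1/4}$ under quadratic growth. Our approach is that of Kim and Pollard (1990) \cite{kp}, and the closest analogue we know is the split point problem of Banerjee and McKeague (2007) \cite{bm}. Estimators with several simultaneous rates are studied by Radchenko (2008) \cite{rad}. What is specific to the MPLE$_\beta$ is that the same parameters govern both the scores and a partition bounded by unbounded, intersecting quadrics. The fast directions arise from the changes of parameter that leave this partition fixed.

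In this article we remove all the assumptions from the existence and consistency theorems of \cite{source}, and we determine the rate and the limit law. Section \ref{sec2} defines the estimator. Section \ref{sec3} contains the main results and their proofs. Section \ref{sec4} treats two examples, the second of which verifies the hypotheses of the limit theorem for well-separated mixtures. Section \ref{sec5} concludes, and the supporting lemmas are proved in the Appendix.

\section{Maximum Pseudo $\beta$-Likelihood Estimation}\label{sec2}

Fix $\beta>0$, $k\ge2$ and $p\ge1$. Let $X_1,X_2,\dots$ be independent with distribution $F$ on $\R^p$, and let $F_n$ be the empirical distribution. We write $Pu=\int u\,dP$ and $\G=\sqrt n(F_n-F)$. The letter $K$ denotes positive constants whose value may change.

Let $\lambda_{\max}$ and $\lambda_{\min}$ be the largest and smallest of all the eigenvalues of $\Sigma_1,\dots,\Sigma_k$. For given $c\ge1$ and $c_1>0$, the parameter space $\Theta_C$ is the convex set defined by $\pi_j\ge0$, $\sum_j\pi_j=1$ and the following constraints.
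\begin{itemize}
\item \textbf{Eigenvalue Ratio (ER) Constraint:} $\lambda_{\max}\le c\lambda_{\min}$.
\item \textbf{Non-singularity (NS) Constraint:} $\lambda_{\min}\ge c_1$.
\end{itemize}
Put $a_j=(2\pi)^{-p\beta/2}|\Sigma_j|^{-\beta/2}$ and $\kappa=(1+\beta)^{-1-p/2}$. Then $\kappa<1/\beta$ and $(1+\beta)^{-1}\int\phi_j^{1+\beta}=\kappa a_j$. The discriminant and the score of component $j$ are
\[
q_j(x,\theta)=\log\{\pi_j\phi_j(x)\},\qquad g_j(x,\theta)=\log\pi_j+\beta^{-1}\phi_j^\beta(x)-\kappa a_j.
\]
Since $\phi_j^\beta\le a_j$, on $\Theta_C$ we have
\[
g_j\le\bar g:=(2\pi c_1)^{-p\beta/2}(\beta^{-1}-\kappa).
\]
Let $J(x,\theta)$ be the set of indices maximizing $q_j(x,\theta)$. The pseudo $\beta$-likelihood is
\begin{equation}\label{obj}
L_\beta(\theta,P)=Pm_\theta,\qquad m_\theta(x)=\max_{j\in J(x,\theta)}g_j(x,\theta).
\end{equation}
Denote its supremum over $\Theta_C$ by $v(P)$ and its set of maximizers by $\mathcal M(P)$. The MPLE$_\beta$ is any measurable choice $\hat\theta_n\in\mathcal M(F_n)$.

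Equation (\ref{obj}) agrees with \cite{method,source} wherever $J(x,\theta)$ is a singleton. Some rule for ties is needed. Read literally, the indicators in those papers count a tied point in every tied cluster. Taking $k$ identical components would then give $\beta L_\beta\to k$ as $\beta\to0$, whereas any partition gives at most $\beta\bar g\to1$. We give a tied point to one cluster, the one that scores it best. Also, $L_\beta$ is invariant under relabelling of the components, so uniqueness is always meant up to relabelling.

\paragraph{Polynomial coordinates.}
Let $\Theta^+$ be the set of parameters with positive weights and positive definite matrices, with the two constraints ignored. Dropping $\pi_k$, we regard it as an open subset of $\R^d$, where
\[
d=kD-1,\qquad D=(p+1)(p+2)/2.
\]
A dot denotes the gradient in $\theta$, and $\nabla$ the gradient in $x$. Any $k$ quadratic polynomials with negative definite leading parts are, up to a common additive constant, the discriminants of exactly one $\theta\in\Theta^+$. Thus $\Theta^+$ is diffeomorphic to an open convex set in the space of $k$-tuples of polynomials of degree at most two, taken modulo a common constant. In these \emph{polynomial coordinates}, a direction $b\in\R^d$ at $\theta$ is the tuple $(b^\top\dot q_j)_{j\le k}$.

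\paragraph{Clusters and boundaries.}
Write $q_{ij}=q_i-q_j$ and $\Delta_{ij}=g_i-g_j$, and define
\begin{gather*}
R_j(\theta)=\{x:J(x,\theta)=\{j\}\},\qquad S_{ij}(\theta)=\{x:J(x,\theta)=\{i,j\}\}\quad(i\neq j),\\
\N(\theta)=\{b\in\R^d:\ b^\top\dot q_{ij}(x,\theta)=0\text{ for all }x\text{ and all }i,j\in J(x,\theta)\}.
\end{gather*}
So $\Delta_{ij}$ is the jump of the score across the boundary $S_{ij}$, and $\N(\theta)$ is the space of directions that move no boundary to first order. Let $\psi_\theta(x)=\dot g_j(x,\theta)$, where $j$ is the smallest index attaining the maximum in (\ref{obj}). The functions $g_j$ and all their derivatives in $(x,\theta)$ are bounded in $x$, locally uniformly on $\Theta^+$.

Represent each polynomial $q_j$ by the symmetric matrix $A_j$ with $q_j(x)=(1,x^\top)A_j(1,x^\top)^\top$. The tuple, or the parameter $\theta$, is in \emph{general position} if, whenever $z\in\R^{p+1}\setminus\{0\}$ and the numbers $z^\top A_iz$, $i\in I$, coincide, the vectors $A_iz$, $i\in I$, are affinely independent. In that case each $A_i-A_j$, $i\ne j$, is nonsingular, and polynomials that tie at a point $x$ have affinely independent gradients there. In particular, $S_{ij}$ is a possibly empty smooth hypersurface whose closure is $\{x:i,j\in J(x,\theta)\}$. Its surface measure is denoted by $\sigma$ (counting measure if $p=1$).

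We call $\theta$ \emph{generic} if it is in general position and
\begin{enumerate}
\item[(G1)] $\Delta_{ij}(\cdot,\theta)\ne0$ $\sigma$-almost everywhere on $S_{ij}(\theta)$, for all $i\ne j$;
\item[(G2)] the orthogonal projector onto $\N(\cdot)$ is continuously differentiable near $\theta$.
\end{enumerate}
Lemma \ref{generic} shows that Lebesgue almost every parameter is generic.

\section{Theoretical Results}\label{sec3}

The following assumption is used only for the limit law.

\begin{assumption}\label{ass}
\begin{enumerate}
\item[(i)] $F$ has a positive, infinitely differentiable density $f$ which, with all its derivatives, decays faster than every power of $\|x\|$.
\item[(ii)] $L_\beta(\cdot,F)$ has a unique maximizer $\theta_0$, which is interior to $\Theta_C$ and in general position.
\item[(iii)] The matrix $V=-\ddot L_\beta(\theta_0,F)$ is nonsingular.
\end{enumerate}
\end{assumption}

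Part (i) holds for normal mixtures of any order. The Hessian in (iii) exists by Lemma \ref{local}, and $V$ is then positive definite. Parts (ii) and (iii) are verified for well-separated mixtures in Theorem \ref{sep}.

We begin with existence and consistency. The comparison with one inflated component and the rescaling of weights come from \cite{source} (see also \cite{tclust}). We combine them with the semicontinuity argument of Wald (1949) \cite{wald}.

\begin{theorem}[Existence]\label{exist}
For every probability distribution $P$ on $\R^p$, we have $v(P)>0$ and $\mathcal M(P)\neq\emptyset$. In particular, the MPLE$_\beta$ exists for every sample of every size.
\end{theorem}

\begin{proof}
Take $\pi_1=1$, all means zero and all matrices equal to $s$ times the identity, with $s\ge c_1$. Then
\[
L_\beta(\theta,P)=a_1\Big\{\beta^{-1}\int e^{-\beta\|x\|^2/(2s)}\,dP(x)-\kappa\Big\}.
\]
The integral tends to $1$ as $s\to\infty$, so $v(P)>0$. Choose $M_0\ge c_1$ with $\beta^{-1}(2\pi M_0/c)^{-p\beta/2}<v(P)/2$. The ER constraint gives
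\begin{equation}\label{big}
\lambda_{\max}>M_0\quad\Longrightarrow\quad m_\theta(x)<v(P)/2\ \text{ for all }x.
\end{equation}
We may therefore restrict the supremum to $\lambda_{\max}\le M_0$. Lemma \ref{compact} embeds this set in a compact space $\bar\Theta$. By part (i) of that lemma and Fatou's lemma, $\theta\mapsto Pm_\theta$ is upper semicontinuous on $\bar\Theta$. It thus attains a maximum, which is at least $v(P)$. Part (ii) converts the maximizer into a point of $\mathcal M(P)$.
\end{proof}

\begin{theorem}[Strong Consistency]\label{cons}
Let $F$ be any distribution. With probability one, every subsequence of $(\hat\theta_n)$ has a further subsequence along which, for some $\theta^*\in\mathcal M(F)$,
\[
\hat\pi_j\to\pi_j^*\ \text{ for all }j,\qquad(\hat\mu_j,\hat\Sigma_j)\to(\mu_j^*,\Sigma_j^*)\ \text{ whenever }\pi_j^*>0.
\]
If the maximizer $\theta_0$ is unique, then $\hat\theta_n\to\theta_0$ almost surely, after relabelling.
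\end{theorem}

\begin{proof}
The strong law at a fixed point of $\mathcal M(F)$ gives $\liminf F_nm_{\hat\theta_n}\ge v(F)$ almost surely. By (\ref{big}) with $P=F$, eventually $\hat\theta_n\in\bar\Theta$.

Consider the closed balls $U$ of $\bar\Theta$ with rational radii and centres in a countable dense set. Each function $m_U=\sup_{\theta\in U}m_\theta$ is upper semicontinuous and bounded above. Hence, almost surely, $F_nm_U\to Fm_U\in[-\infty,\infty)$ for all these $U$.

Fix an outcome with these properties. Any subsequence has a further subsequence converging to some $\theta\in\bar\Theta$. If $\theta$ is interior to $U$, then $F_nm_{\hat\theta_n}\le F_nm_U$ eventually along it, so $v(F)\le Fm_U$. Shrinking $U$ to $\theta$ and using Fatou's lemma gives $v(F)\le Fm_\theta$. Lemma \ref{compact}(ii) now yields $\theta^*$. Finally, a unique maximizer has positive weights, since the mean of a component of weight zero can be changed freely. This gives the last assertion.
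\end{proof}

The limit in Theorem \ref{cons} is almost never the true parameter. Bryant and Williamson (1978) \cite{bw} found a bias of this kind for the ordinary classification likelihood.

\begin{theorem}[Asymptotic Bias]\label{bias}
For Lebesgue almost every $\eta\in\Theta^+$, we have $\eta\notin\mathcal M(F_\eta)$. For such $\eta$ and $F=F_\eta$, almost surely no subsequence of $(\hat\theta_n)$ converges to a relabelling of $\eta$.
\end{theorem}

\begin{proof}
The second assertion follows from the first and Theorem \ref{cons}. Discarding a null set and relabelling, assume that $q_1(0,\eta)>\dots>q_k(0,\eta)$. Put $r_j=q_j-q_1$, and let $\eta(\eps)$ have polynomial coordinates $(q_j+\eps r_j)_j$. This multiplies each $q_{ij}$ by $1+\eps$, so the clusters $R_j$ do not change. With $\bar r_j=\int r_j\phi_j$, we get
\[
\Psi(\eta):=\frac{d}{d\eps}L_\beta(\eta(\eps),F_\eta)\Big|_{\eps=0}=\sum_j\int_{R_j}\chi_jf_\eta,
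\]
where
\[
\chi_j=\bar r_j-\sum_l\pi_l\bar r_l+\phi_j^\beta(r_j-\bar r_j)-\int\phi_j^{1+\beta}(r_j-\bar r_j).
\]
If $\eta\in\mathcal M(F_\eta)$, then either $\Psi(\eta)=0$ or $\eta$ lies on the boundary of the convex set $\Theta_C$, which is null. It remains to show that $\{\Psi=0\}$ is null.

Let $\eta_s$ have coordinates $(q_j-s\|x\|^2)_j$, where $s$ ranges over the half-line on which this defines a point of $\Theta^+$. The $r_j$ and $R_j$ do not depend on $s$. Hence $\Psi(\eta_s)$ is a finite combination, with analytic coefficients, of Gaussian moments over fixed sets, and it is analytic in $s$.

As $s\to\infty$, all means and dispersion matrices are $O(1/s)$, $\bar r_l\to r_l(0)$, and $\pi_l\to w_l:=e^{r_l(0)}/\sum_ie^{r_i(0)}$. The set $R_1$ contains a ball about $0$, and $|\chi_j(x)|\le Ks^{p\beta/2}(1+\|x\|^2)$. So the terms with $j\ne1$ tend to zero exponentially. Since $r_1=0$, we have $\chi_1=-\sum_l\pi_l\bar r_l$, and therefore
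\[
\Psi(\eta_s)\to-\sum_lw_lr_l(0)>0.
\]
Thus $\Psi$ has at most countably many zeros on each of these parallel half-lines. Fubini's theorem completes the proof.
\end{proof}

For the limit law we need the following results. Our classes of functions are jointly Borel in $x$ and a Euclidean index, which ensures the required measurability. VC stands for VC-subgraph.

\begin{theorem}[van der Vaart and Wellner (1996) \cite{vw}]\label{tools}
\begin{enumerate}
\item[(a)] (Theorems 2.5.2, 2.6.7 and 2.14.1.) A VC class with a square integrable envelope $H$ is Donsker and satisfies $E\sup_u|\G u|\le K(FH^2)^{1/2}$, where $K$ depends only on the VC index.
\item[(b)] (Theorem 3.2.5.) Suppose that $F(m_\theta-m_{\theta_0})\le-\|\theta-\theta_0\|^2/K$ near $\theta_0$, and that $E\sup_{\|\theta-\theta_0\|\le\delta}|\G(m_\theta-m_{\theta_0})|\le K\sqrt\delta$ for small $\delta$. Then a consistent maximizer of $F_nm_\theta$ satisfies $\hat\theta_n-\theta_0=O_P(n^{-1/3})$.
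\item[(c)] (Theorem 2.11.22.) Let $\{u_{n,h}:\|h\|\le R\}$ be VC classes of bounded index with envelopes $H_n$. Suppose that $FH_n^2=O(1)$, $\sup H_n=o(\sqrt n)$ and $F(u_{n,h}-u_{n,h'})^2\le K\|h-h'\|$. If the covariances converge, then $h\mapsto\G u_{n,h}$ converges weakly in the uniform norm to a continuous centred Gaussian process.
\item[(d)] (Theorem 3.2.2.) If processes on a Euclidean space converge weakly, uniformly on compact sets, to a continuous process with an almost surely unique maximizer, then any tight sequence of their maximizers converges in law to it.
\end{enumerate}
\end{theorem}

With all quantities evaluated at $\theta_0$, define the seminorm
\begin{equation}\label{rho}
\rho(h)=\sum_{i<j}\int_{S_{ij}}\Delta_{ij}^2\,|h^\top\dot q_{ij}|\,\frac{f}{\|\nabla q_{ij}\|}\,d\sigma,\qquad h\in\R^d.
\end{equation}
Let $W$ be the continuous centred Gaussian process with $W(0)=0$ and $E\{W(h)-W(h')\}^2=\rho(h-h')$. Put
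\[
Z(h)=W(h)-\tfrac12h^\top Vh,\qquad T=\operatorname*{argmax}_{h\in\R^d}Z(h).
\]
These objects are well defined by Lemmas \ref{local} and \ref{gauss}.

\begin{theorem}[Rates and Limit Law]\label{main}
Let Assumption \ref{ass} hold, and label $\hat\theta_n$ so that it is closest to $\theta_0$. Then
\begin{equation}\label{cube}
n^{1/3}(\hat\theta_n-\theta_0)\xrightarrow{d}T.
\end{equation}
Suppose further that $\theta_0$ is generic, and put $N=\N(\theta_0)$. Then $D\le\dim N<d$, and $T$ lies in $(VN)^\perp$ and has a Lebesgue density on that space. Every nonzero $a\in\R^d$ falls under one of two cases.
\begin{enumerate}
\item If $a\notin VN$, then $n^{1/3}a^\top(\hat\theta_n-\theta_0)$ converges in law to $a^\top T$, which has a density.
\item If $a=Vb$ with $b\in N$, then
\begin{equation}\label{root}
\sqrt n\,a^\top(\hat\theta_n-\theta_0)=\frac1{\sqrt n}\sum_{i=1}^nb^\top\psi_{\theta_0}(X_i)+o_P(1)\xrightarrow{d}N_1\big(0,F(b^\top\psi_{\theta_0})^2\big),
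\end{equation}
and the variance is positive.
\end{enumerate}
The limits (\ref{cube}) and (\ref{root}) hold jointly, and the normal limits are independent of $T$.
\end{theorem}

\begin{proof}
\emph{Step 1: the rate.} As functions of $(x,\theta)$, both $m_\theta-m_{\theta_0}$ and the coordinates of $\psi_\theta$ are definable in the real field with exponentiation. This structure is o-minimal (Wilkie (1996) \cite{wilkie}), and definable families of sets in an o-minimal structure have finite VC dimension (Laskowski (1992) \cite{lask}). So these functions form VC classes; the same route is used in \cite{nguyen}.

By Lemma \ref{local}(ii), the class $\{m_\theta-m_{\theta_0}:\|\theta-\theta_0\|\le\delta\}$ has an envelope with second moment at most $K\delta$. By Lemma \ref{local}(i),
\begin{equation}\label{taylor}
F(m_{\theta_0+h}-m_{\theta_0})=-\tfrac12h^\top Vh+O(\|h\|^3),\qquad\dot L_\beta(\theta_0+h,F)=-Vh+O(\|h\|^2).
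\end{equation}
Theorems \ref{cons} and \ref{tools}(a),(b) give $\hat\theta_n-\theta_0=O_P(n^{-1/3})$.

\emph{Step 2: the limit.} Let $u_{n,h}=n^{1/6}(m_{\theta_0+n^{-1/3}h}-m_{\theta_0})$. Then $n^{1/3}(\hat\theta_n-\theta_0)$ maximizes
\[
Z_n(h)=\sqrt n\,F_nu_{n,h}=\G u_{n,h}-\tfrac12h^\top Vh+o(1),
\]
where the remainder is uniform on compact sets. For $h$ in a fixed ball, Lemma \ref{local}(ii) gives $F(u_{n,h}-u_{n,h'})^2\le K\|h-h'\|$ and envelopes with
\[
H_n\le Kn^{1/6},\qquad FH_n^2\le K,\qquad FH_n\le Kn^{-1/6}.
\]
Lemma \ref{local}(iv) gives $F(u_{n,h}-u_{n,h'})^2\to\rho(h-h')$. As $u_{n,0}=0$ and the means tend to zero, the covariances converge to those of $W$. So $Z_n$ converges to $Z$ by Theorem \ref{tools}(c).

Since $\psi_{\theta_0}$ is bounded, its covariance with $u_{n,h}$ is $O(n^{-1/6})$. By Lindeberg's theorem, $(Z_n,\G\psi_{\theta_0})$ converges to $(Z,Y)$, with $Y$ centred normal and independent of $Z$. Apply Theorem \ref{tools}(d) to the processes $(h,y)\mapsto Z_n(h)-\|y-\G\psi_{\theta_0}\|^2$. This gives
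\begin{equation}\label{joint}
\big(n^{1/3}(\hat\theta_n-\theta_0),\ \G\psi_{\theta_0}\big)\xrightarrow{d}(T,Y),
\end{equation}
which proves (\ref{cube}). From now on $\theta_0$ is generic.

\emph{Step 3: the slow directions.} By (G1) and the positivity of $f$, we have $\rho(b)=0$ if and only if each polynomial $b^\top\dot q_{ij}$ vanishes on $S_{ij}$, and hence on its closure. Thus $N$ is the kernel of $\rho$. Lemma \ref{gauss} gives the assertion on the law of $T$, and Case 1 follows.

Every cluster $R_j(\theta_0)$ is nonempty. Otherwise, since ties are $F$-null, setting $\pi_j=0$ and rescaling the other weights would increase $L_\beta$. The nonempty closed sets $\{x:j\in J(x,\theta_0)\}$ cover the connected space $\R^p$, so the first of them meets another. Hence the tuple $(1,0,\dots,0)$ is not in $N$, and $\dim N<d$. On the other hand, $N$ contains $(r+\lambda q_j)_j$ for every polynomial $r$ of degree at most two and every $\lambda\in\R$. Modulo a common constant, these tuples form a space of dimension $D$.

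\emph{Step 4: an exact estimating equation.} We claim that, whenever $\hat\theta_n$ is interior to $\Theta_C$,
\begin{equation}\label{score}
b^\top F_n\psi_{\hat\theta_n}=0\qquad\text{for all }b\in\N(\hat\theta_n).
\end{equation}
Let $\theta(\eps)$ have polynomial coordinates $(q_j+\eps b^\top\dot q_j)_j$, with $q_j$ and $\dot q_j$ taken at $\hat\theta_n$. This curve has velocity $b$ at $\eps=0$. At each observation, the maximal discriminants remain tied by the definition of $\N$, and the others remain smaller for small $|\eps|$. So $J(X_i,\theta(\eps))=J(X_i,\hat\theta_n)$ for all $i\le n$. If $j_i$ is the index used in $\psi_{\hat\theta_n}(X_i)$, then
\[
\frac1n\sum_{i=1}^ng_{j_i}(X_i,\theta(\eps))\le L_\beta(\theta(\eps),F_n)\le L_\beta(\hat\theta_n,F_n),
\]
with equality at $\eps=0$. The left side is smooth in $\eps$, and its derivative at $0$ must vanish. This is (\ref{score}).

\emph{Step 5: the fast directions.} Fix $b\in N$, and let $b_n$ be its projection onto $\N(\hat\theta_n)$. By (G2), $b_n=b+O_P(n^{-1/3})$. Equation (\ref{score}) and Lemma \ref{local}(iii) give, with probability tending to one,
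\[
0=b_n^\top\dot L_\beta(\hat\theta_n,F)+n^{-1/2}b_n^\top\G\psi_{\hat\theta_n}.
\]
By (\ref{taylor}), the first term is $-b^\top V(\hat\theta_n-\theta_0)+O_P(n^{-2/3})$. Near $\theta_0$, the class $\{\psi_\theta\}$ is Donsker, and it is $L^2(F)$-continuous by Lemma \ref{local}(ii). So $\G\psi_{\hat\theta_n}=\G\psi_{\theta_0}+o_P(1)$. Also $b^\top F\psi_{\theta_0}=0$ by Lemma \ref{local}(iii). Multiplying by $\sqrt n$ proves (\ref{root}). Joint convergence and independence follow from (\ref{joint}).

Finally, suppose that the variance is zero. Then each analytic function $b^\top\dot g_j$ vanishes on the nonempty open set $R_j$, and hence everywhere. It equals a constant plus $\phi_j^\beta\,b^\top\partial_\theta\log\phi_j$. Letting $\|x\|\to\infty$ shows that the constant is zero, and so $b^\top\partial_\theta\log\phi_j\equiv0$. Thus $b$ changes neither $\mu_j$ nor $\Sigma_j$. The constant is then $b^\top\partial_\theta\log\pi_j$, so $b$ does not change $\pi_j$ either. Hence $b=0$.
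\end{proof}

\section{Examples}\label{sec4}

We first spell out the limit on the real line. We then exhibit, in every dimension, mixtures that satisfy all the hypotheses of Theorem \ref{main}.

\subsection{Univariate Case}

For $p=1$ the boundaries are finitely many cut points $x_l$. If $x_l$ separates clusters $i$ and $j$, its gradient as a function of $\theta$ is $u_l=-\dot q_{ij}(x_l)/\nabla q_{ij}(x_l)\ne0$. With $\delta_l=|\Delta_{ij}(x_l)|$, Equation (\ref{rho}) gives
\[
W(h)=\sum_l\delta_l\sqrt{f(x_l)}\,B_l(h^\top u_l),
\]
where the $B_l$ are independent two-sided Brownian motions. Let $\theta_0$ be generic. Each $u_l$ is orthogonal to $N$ and $V$ is positive definite, so $u_l\notin VN$. By the delta method, every estimated cut point has exact rate $n^{-1/3}$. For two components with unequal variances there are two cut points, $d=5$ and $\dim N=3$. The cube root limit then lives on a plane, and three linearly independent combinations of the estimates are $\sqrt n$-normal.

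\subsection{Multivariate Case}

Let $p\ge1$ and $k\ge2$ be arbitrary, and fix distinct points $\nu_1,\dots,\nu_k\in\R^p$. For a parameter $\xi$, let $\xi^t$ be obtained by adding $t\nu_j$ to the $j$-th mean. Fix an interior point $\xi^*$ of $\Theta_C$ with all means zero, such that the polynomials
\[
Q_j(y)=-\tfrac12(y-\nu_j)^\top(\Sigma_j^*)^{-1}(y-\nu_j)
\]
are in general position. By Lemma \ref{generic}, this holds for almost all choices of the matrices. We also require that
\begin{equation}\label{small}
\sum_j\pi_j^*\big(\beta\log\pi_j^*+\kappa a_j^*\big)>\big(1-\min_j\pi_j^*\big)\beta\bar g.
\end{equation}
As $\beta\to0$, the two sides tend to $1$ and $1-\min_j\pi_j^*$, so (\ref{small}) holds for all small $\beta$. For instance, it holds at $\beta=0.1$ when $p=2$, $c_1=1/2$, the weights are $(0.4,0.6)$ and $|\Sigma_j^*|\le2$. Its role is to stop the maximizer from ignoring a whole group.

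\begin{theorem}[Well-Separated Mixtures]\label{sep}
There are a ball $U$ about $\xi^*$ and constants $t_0,\gamma>0$ such that the following holds for every $t\ge t_0$.
\begin{enumerate}
\item For every $\eta\in U$, the mixture $F=F_{\eta^t}$ satisfies Assumption \ref{ass}, and $\|\theta_0-\eta^t\|\le e^{-\gamma t^2}$.
\item For almost every $\eta\in U$, the maximizer $\theta_0$ is generic, so all of Theorem \ref{main} applies.
\item For these $\eta$, every nonzero linear function of $(\pi_1,\dots,\pi_{k-1})$, of one $\mu_j$, or of one $\Sigma_j$ falls under Case 1. In particular, every coordinate of $\hat\theta_n$ has exact rate $n^{-1/3}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Define
\[
\Lambda_t(\xi,\eta)=L_\beta(\xi^t,F_{\eta^t}),\qquad\Lambda(\xi,\eta)=\sum_l\int g_l(x,\xi)e^{q_l(x,\eta)}\,dx.
\]
The difference $\Lambda(\eta,\eta)-\Lambda(\xi,\eta)$ is the Kullback--Leibler divergence between the weight vectors plus positive multiples of the DPDs between corresponding components. Hence $\xi=\eta$ is the only maximizer of $\Lambda(\cdot,\eta)$ (see \cite{basu}). The left side of (\ref{small}) equals $\beta\Lambda(\xi^*,\xi^*)$.

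Differentiation gives $-\partial_\xi^2\Lambda=\partial_\eta\partial_\xi\Lambda=:V_\eta$ at $\xi=\eta$. This matrix is block diagonal. Its blocks are the multinomial information matrix and the matrices $\pi_j\int\phi_j^{1+\beta}\ell_j\ell_j^\top$, where $\ell_j$ is the gradient of $\log\phi_j$ in $(\mu_j,\Sigma_j)$. So $V_\eta$ is positive definite. Since odd moments vanish, $\mu_j$ and $\Sigma_j$ also lie in separate blocks.

Choose a closed ball $U_1$ about $\xi^*$, interior to $\Theta_C$, such that (\ref{small}) holds at each of its points, and such that $-\partial_\xi^2\Lambda$ is positive definite and $\partial_\eta\partial_\xi\Lambda$ is invertible on $U_1\times U_1$.

\emph{Step 1: local approximation.} The coefficients of the polynomials $y\mapsto t^{-2}q_j(ty,\xi^t)$ are smooth in $(\xi,1/t)$, and at $(\xi^*,0)$ they are those of $Q_j$. Note that $Q_l(\nu_l)>Q_j(\nu_l)$ for $j\ne l$. After shrinking $U_1$, two properties therefore hold for all $\xi\in U_1$ and all large $t\le\infty$. These tuples lie in the neighbourhood of $(Q_j)$ given by Lemma \ref{sphere}, and their $j$-th cluster stays at a distance at least $\eps_0>0$ from each $\nu_l$, $l\ne j$. In particular $\xi^t$ is in general position, as rescaling preserves this property. We have
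\[
\Lambda_t(\xi,\eta)-\Lambda(\xi,\eta)=\sum_{j\ne l}\int_{R_j(\xi^t)/t}t^p\,\Delta_{jl}(ty,\xi^t)\,e^{q_l(ty,\eta^t)}\,dy.
\]
For $\|y-\nu_l\|\ge\eps_0$, the integrand and its derivatives of order at most two in $(y,\xi,\eta)$ are bounded by $Kt^K(1+\|y\|)^K\exp(-t^2\|y-\nu_l\|^2/K)$. Transfer the integrals to the sphere by (\ref{lift}) and apply Lemma \ref{sphere}(ii). For some $\gamma>0$, this gives
\begin{equation}\label{c2}
\|\Lambda_t-\Lambda\|_{C^2(U_1\times U_1)}\le Ke^{-2\gamma t^2}.
\end{equation}

\emph{Step 2: localization.} Let $U$ be the closed concentric ball of half the radius. Take any sequences $t\to\infty$ and $\eta_t\to\eta$ in $U$, and let $\theta_t$ be a maximizer for the mixture with parameter $(\eta_t)^t$. We claim that, along a subsequence and after relabelling, $\theta_t=(\xi_t)^t$ with $\xi_t\to\eta$.

By (\ref{c2}), the maximal values have lower limit at least $\Lambda(\eta,\eta)>0$. As in (\ref{big}), the matrices of $\theta_t$ are therefore bounded. Pass to a subsequence along which its weights and matrices converge, and each $\mu_j-t\nu_l$ either converges or tends to infinity. Say that $j$ \emph{covers} $l$ if $\mu_j-t\nu_l$ converges and $\pi_j$ has a positive limit. Each $j$ covers at most one $l$.

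Suppose that $l$ is not covered. Then $\limsup\max_jg_j(t\nu_l+w_t,\theta_t)\le0$ for every bounded sequence $w_t$. Use Fatou's lemma on the $l$-th true component and the bound $\bar g$ on the others. The maximal values then have upper limit at most $(1-\pi_l(\eta))\bar g$, which is less than $\Lambda(\eta,\eta)$ by (\ref{small}). This is a contradiction.

So covering is a bijection. After relabelling, $\theta_t=(\xi_t)^t$ with $\xi_t\to\xi\in\Theta^+$. The functions $m_{\theta_t}$ are eventually uniformly bounded, and $m_{\theta_t}(t\nu_l+w)\to g_l(w,\xi)$ for every $w$. The maximal values thus converge to $\Lambda(\xi,\eta)$. Hence $\Lambda(\xi,\eta)\ge\Lambda(\eta,\eta)$, which forces $\xi=\eta$.

\emph{Step 3: assertions 1 and 2.} By Step 2 and the compactness of $U$, for large $t$ and all $\eta\in U$ every maximizer is a relabelling of some $\xi^t$ with $\xi$ interior to $U_1$. By (\ref{c2}), $\Lambda_t(\cdot,\eta)$ is strongly concave on $U_1$, uniformly in $t$ and $\eta$. So this point $\xi=\xi_t(\eta)$ is unique, and $V$ is nonsingular. Since $\partial_\xi\Lambda(\eta,\eta)=0$, strong concavity and (\ref{c2}) give $\|\xi_t(\eta)-\eta\|\le Ke^{-2\gamma t^2}$. This proves assertion 1.

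By (\ref{c2}), $\partial_\eta\partial_\xi\Lambda_t$ is also invertible. The implicit function theorem, applied to $\partial_\xi\Lambda_t=0$, shows that $\eta\mapsto\xi_t(\eta)$ is a local diffeomorphism on the interior of $U$. Preimages of null sets are therefore null, and Lemma \ref{generic} gives assertion 2.

\emph{Step 4: assertion 3.} Suppose that it fails along a sequence $t\to\infty$, $\eta_t\to\eta$. Then there are unit vectors $b_t\in\N(\theta_0)$ with $Vb_t$ supported in one block. We may assume that the block is fixed and that $b_t\to b$. Since $V=V_{\eta_t}+O(e^{-\gamma t^2})$, the entries of $b_t$ outside this block are $O(e^{-\gamma t^2})$.

The polynomials $t^{-2}q_j(ty,\theta_0)$ converge to $\bar Q_j(y)=-\frac12(y-\nu_j)^\top\Sigma_j^{-1}(y-\nu_j)$, which are in general position. Here and below, $\pi_j$ and $\Sigma_j$ are those of $\eta$. Let $\bar S_{jl}$ be the boundaries of this tuple. Its $j$-th cluster contains $\nu_j$ and $\R^p$ is connected, so the graph with edges $\{jl:\bar S_{jl}\ne\emptyset\}$ is connected. At each $y\in\bar S_{jl}$ the difference $\bar Q_j-\bar Q_l$ changes sign. Hence there are $y_t\to y$ with $ty_t\in S_{jl}(\theta_0)$, and so
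\begin{equation}\label{tie}
b_t^\top\dot q_j(ty_t,\theta_0)=b_t^\top\dot q_l(ty_t,\theta_0).
\end{equation}
Write $b_{\pi_j}$, $b_{\mu_j}$, $b_{\Sigma_j}$ for the components of $b$, where $\sum_jb_{\pi_j}=0$.

If the block is that of the weights, (\ref{tie}) gives $b_{\pi_j}/\pi_j=b_{\pi_l}/\pi_l$ on every edge. All these ratios are then equal, so $b=0$, a contradiction.

If the block is that of $\mu_j$ or of $\Sigma_j$, choose an edge $jl$ and divide (\ref{tie}) by $t$ or by $t^2$, respectively. In the limit, the nonzero polynomial
\[
H(y)=b_{\mu_j}^\top\Sigma_j^{-1}(y-\nu_j)\quad\text{or}\quad H(y)=(y-\nu_j)^\top\Sigma_j^{-1}b_{\Sigma_j}\Sigma_j^{-1}(y-\nu_j)
\]
vanishes on $\bar S_{jl}$. For $p=1$ this is impossible, since $\nu_j\notin\bar S_{jl}$. For $p\ge2$, the matrix of $\bar Q_j-\bar Q_l$ is nonsingular of order at least three, so this polynomial is irreducible of degree two. It shares a piece of hypersurface of zeros with $H$, so it divides $H$. Thus $H$ is a nonzero constant multiple of it. But $H(\nu_j)=0$, whereas $\bar Q_j(\nu_j)>\bar Q_l(\nu_j)$. This contradiction completes the proof.
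\end{proof}

\section{Concluding Remarks}\label{sec5}

The MPLE$_\beta$ always exists and is always strongly consistent for its population version, which almost never equals the true parameter. At a generic nondegenerate interior maximizer its exact rate is $n^{-1/3}$. Standard errors of order $n^{-1/2}$ are therefore asymptotically valid only for the linear functions in $VN$. The limit theorem does not cover active constraints, vanishing weights, or maximizers outside general position, such as those with two equal dispersion matrices when $p\ge2$. All our results concern the global maximizer, as in \cite{source}, and not the output of the approximate iterative algorithm of \cite{method}.

\appendix
\section{Required Lemmas}

Given $M_0\ge c_1$, let $\bar\Theta$ be the compact metrizable space obtained from $\{\theta\in\Theta_C:\lambda_{\max}\le M_0\}$ by letting each mean range over $\R^p\cup\{\infty\}$. Call $j$ \emph{active} if $\pi_j>0$ and $\mu_j\ne\infty$, and put $q_j=-\infty$ otherwise. Define $m_\theta$ by (\ref{obj}) if some index is active, and put $m_\theta=0$ if none is.

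\begin{lemma}\label{compact}
(i) The function $m_\theta(x)$ is at most $\bar g$ and is jointly upper semicontinuous on $\R^p\times\bar\Theta$.

(ii) If $\theta\in\bar\Theta$ and $Pm_\theta\ge v(P)>0$, then all components of positive weight have finite means, and replacing the infinite means by $0$ gives a point of $\mathcal M(P)$.
\end{lemma}

\begin{proof}
(i) The bound is clear. Each $q_j$ is continuous with values in $[-\infty,\infty)$. Let $(x',\theta')\to(x,\theta)$. If $\theta$ has an active index, then eventually $J(x',\theta')\subset J(x,\theta)$, and $g_j$ is continuous at $(x,\theta)$ for $j\in J(x,\theta)$. If it has none, then for each $j$ either $\log\pi_j'\to-\infty$ or the $j$-th density at $x'$ tends to zero. So $\limsup m_{\theta'}(x')\le0$.

(ii) The total weight $w$ of the active indices is positive, since $Pm_\theta>0$. Divide their weights by $w$, set the other weights to zero, and replace infinite means by $0$. The resulting $\theta'\in\Theta_C$ has $m_{\theta'}=m_\theta-\log w$. Hence $v(P)\ge Pm_{\theta'}\ge v(P)-\log w$. So $w=1$ and $\theta'\in\mathcal M(P)$.
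\end{proof}

Below, $\Sp$ denotes the unit sphere of $\R^{p+1}$.

\begin{lemma}\label{generic}
General position is an open condition, and almost every $\theta\in\Theta^+$ is generic. For distinct $\nu_1,\dots,\nu_k$ and almost all $(\Sigma_1,\dots,\Sigma_k)$, the polynomials $-\frac12(y-\nu_j)^\top\Sigma_j^{-1}(y-\nu_j)$ are in general position.
\end{lemma}

\begin{proof}
The pairs $(z,A)$ with $z\in\Sp$ that violate the definition form a closed set. Since $\Sp$ is compact, general position is open.

Fix $I$ with $|I|\ge2$, and $l\in I$. The condition for $I$ says that $0$ is a regular value of the map $z\mapsto(z^\top(A_i-A_l)z)_{i\in I\setminus\{l\}}$ on $\Sp$. Adding $s_j$ times the identity to each $A_j$ translates this map by $(s_i-s_l)_i$. By Sard's theorem the condition holds for almost all $s$, and by Fubini's theorem for almost all tuples.

For the last assertion, the forms $z^\top A_jz$ are nonpositive, and no two of them vanish together on $\Sp$ because the $\nu_j$ are distinct. Tied values are therefore negative. Replace $\Sigma_j$ by $e^{-s_j}\Sigma_j$ and repeat the argument with the map $z\mapsto(\log(z^\top A_iz/z^\top A_lz))_i$, on the open set where it is defined.

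For (G1), let $\theta$ be in general position, and let $\theta_s$ have coordinates $(q_j+s^\top x)_j$, $s\in\R^p$. The $q_{ij}$, $S_{ij}$ and $\Sigma_j$ do not depend on $s$, while $\log(\pi_i/\pi_j)$ increases by
\[
s^\top(\mu_i-\mu_j)+\tfrac12s^\top(\Sigma_i-\Sigma_j)s.
\]
This polynomial is not constant, since general position excludes a constant $q_{ij}$. The other terms of $\Delta_{ij}$ are bounded. For each $x$, the analytic function $s\mapsto\Delta_{ij}(x,\theta_s)$ is thus unbounded, and its zeros form a null set. Fubini's theorem on $S_{ij}\times\R^p$ shows that $\theta_s$ satisfies (G1) for almost all $s$. A second application, in polynomial coordinates, gives (G1) for almost all $\theta$.

For (G2), note that in polynomial coordinates $\N$ consists of the tuples $r$ with $r_i(x)=r_j(x)$ whenever $q_i(x)=q_j(x)=\max_lq_l(x)$. By the Tarski--Seidenberg theorem, the projector onto this space is a semialgebraic function of $q$. A semialgebraic function is continuously differentiable outside a closed semialgebraic set of lower dimension (van den Dries (1998) \cite{vdd}, Chapter 7). Property (G2) is preserved by smooth changes of coordinates.
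\end{proof}

\begin{lemma}\label{sphere}
Let $A^*$ be in general position, and put $\mathcal R_j(A)=\{z\in\Sp:z^\top A_jz\ge z^\top A_lz\text{ for all }l\}$. There are a constant $K$ and a neighbourhood of $A^*$, consisting of tuples in general position, on which the following holds.

(i) For $i\ne j$ and $\delta>0$, the set $\{z\in\Sp:|z^\top(A_i-A_j)z|\le\delta\}$ has measure at most $K\delta$.

(ii) If $u(z,\xi)$ is smooth, then $\int_{\mathcal R_j(A)}u(z,\xi)\,dz$ is smooth in $(A,\xi)$. Its partial derivatives of order at most two are bounded by $K$ times the supremum over $z\in\mathcal R_j(A)$ of the derivatives of $u$ in $(z,\xi)$ of order at most two.
\end{lemma}

\begin{proof}
The spherical gradient of $z^\top(A_i-A_j)z$ is bounded away from zero where this function is small, uniformly for $A$ near $A^*$. Using the function as a coordinate in finitely many charts proves (i).

For (ii), fix $z^*\in\Sp$, and let $I$ be the set of maximal indices at $(z^*,A^*)$. If $j\notin I$, then $\mathcal R_j(A)$ misses a fixed neighbourhood of $z^*$ for $A$ near $A^*$. If $j\in I$, the functions $z^\top(A_j-A_l)z$, $l\in I\setminus\{j\}$, have independent spherical gradients. They can be completed to a chart near $z^*$ that depends smoothly on $A$. In this chart $\mathcal R_j(A)$ is the fixed set where the first $|I|-1$ coordinates are nonnegative. Cover $\Sp$ by finitely many such neighbourhoods and take a partition of unity. After changing variables, each term is the integral of a smooth, compactly supported function over a fixed set. Differentiating under the integral gives both claims.
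\end{proof}

To apply this lemma on $\R^p$, put $z=(z_0,\dots,z_p)=(1,x^\top)/\sqrt{1+\|x\|^2}$. Then $z^\top A_jz=q_j(x)/(1+\|x\|^2)$, and
\begin{equation}\label{lift}
\int_{\R^p}u(x)\,dx=\int_{\Sp}\tilde u(z)\,dz,\qquad\tilde u(z)=z_0^{-p-1}u(x)\,1\{z_0>0\}.
\end{equation}
Each derivative of $\tilde u$ is bounded by a constant times a power of $1+\|x\|$ times the derivatives of $u$ up to the same order. So if $u$ and its derivatives decay faster than every power, then $\tilde u$ is smooth and vanishes with all its derivatives on $\{z_0\le0\}$.

\begin{lemma}\label{local}
Let Assumption \ref{ass}(i) hold, and let $\theta_0\in\Theta^+$ be in general position. Then $\rho$ is finite, and the following holds for $\theta,\theta'$ in a ball about $\theta_0$.

(i) $L_\beta(\cdot,F)$ is infinitely differentiable.

(ii) There are sets $B(\theta,\delta)$ with $F(B(\theta,\delta))\le K\delta$ such that, whenever $\|\theta'-\theta\|\le\delta$,
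\[
|m_{\theta'}-m_\theta|+\|\psi_{\theta'}-\psi_\theta\|\le K(\delta+1_{B(\theta,\delta)}).
\]

(iii) $b^\top\dot L_\beta(\theta,F)=b^\top F\psi_\theta$ for all $b\in\N(\theta)$.

(iv) $\eps^{-1}F(m_{\theta_0+\eps h}-m_{\theta_0+\eps h'})^2\to\rho(h-h')$ as $\eps\downarrow0$, for all $h,h'\in\R^d$.
\end{lemma}

\begin{proof}
Part (i) follows from Lemma \ref{sphere}(ii), applied to the lifts (\ref{lift}) of $g_jf$.

For (ii), we have $|q_{ij}(x,\theta')-q_{ij}(x,\theta)|\le K_1\delta(1+\|x\|^2)$ for some constant $K_1$. Let
\[
B(\theta,\delta)=\bigcup_{i\ne j}\{x:|q_{ij}(x,\theta)|\le K_1\delta(1+\|x\|^2)\}.
\]
Off this set, $J(x,\theta')$ and $J(x,\theta)$ are the same singleton, which gives the inequality. Since $\tilde f$ is bounded, Lemma \ref{sphere}(i) gives the bound on the probability. Since $\tilde f\to0$ as $z_0\to0$, it also gives
\begin{equation}\label{tail}
\sup_{\delta>0}\delta^{-1}F\big(B(\theta,\delta)\cap\{\|x\|>R\}\big)\to0\qquad\text{as }R\to\infty.
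\end{equation}

Next we show that, for $i\ne j$ and bounded continuous $u$,
\begin{equation}\label{strip}
\frac1\eps\int_{R_i(\theta+\eps h)\cap R_j(\theta+\eps h')}uf\,dx\to\int_{S_{ij}(\theta)}u\,\{(h-h')^\top\dot q_{ij}\}_+\frac{f}{\|\nabla q_{ij}\|}\,d\sigma.
\end{equation}
The domain on the left lies in $B(\theta,K\eps)$. First let $u$ be supported in a small neighbourhood of a point. If $q_{ij}(\cdot,\theta)\ne0$ at that point, both sides vanish for small $\eps$. Otherwise take $y_1=q_{ij}(x,\theta)$ as the first local coordinate and substitute $y_1=\eps\tau$. On the domain, $\tau$ is bounded. At $\sigma$-almost every point $x$ of $\{q_{ij}=0\}$, no third discriminant ties with $q_i$, by general position. For such $x$ and almost every $\tau$, the indicator of the domain converges to
\[
1\{x\in S_{ij}(\theta),\ -h^\top\dot q_{ij}(x)<\tau<-h'^\top\dot q_{ij}(x)\}.
\]
Dominated convergence gives (\ref{strip}), and a partition of unity extends it to compactly supported $u$. The left side is at most $K\sup|u|$ in absolute value. By monotone convergence the measure on the right is finite, and so $\rho$ is finite. Then (\ref{tail}) extends (\ref{strip}) to all bounded continuous $u$.

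For (iii), write
\[
F(m_{\theta+\eps b}-m_\theta)=\sum_i\int_{R_i(\theta+\eps b)}\{g_i(\cdot,\theta+\eps b)-g_i(\cdot,\theta)\}f+\sum_{i\ne j}\int_{R_i(\theta+\eps b)\cap R_j(\theta)}\Delta_{ij}(\cdot,\theta)f.
\]
After division by $\eps$, the first sum tends to $b^\top F\psi_\theta$. The second tends to zero by (\ref{strip}), as $b\in\N(\theta)$.

For (iv), on $R_i(\theta_0+\eps h)\cap R_j(\theta_0+\eps h')$ the difference being squared equals $\Delta_{ij}(\cdot,\theta_0)+O(\eps)$ uniformly, with $\Delta_{ii}=0$. Apply (\ref{strip}) with $u=\Delta_{ij}^2$ and sum over ordered pairs.
\end{proof}

In the last lemma, the idea of combining stationary increments with the Cameron--Martin theorem is due to Cattaneo et al.\ (2025) \cite{ccjn}. They used it to prove that the maximizer has a continuous distribution function when the whole drift lies locally in the Cameron--Martin space. Here only linear functions need to lie in that space.

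\begin{lemma}\label{gauss}
Let $N$ be the kernel of $\rho$, and put $\E=(VN)^\perp$. The process $W$ exists, and $Z$ almost surely has a unique maximizer $T$, which lies in $\E$. If $\E\ne\{0\}$, then $T$ has a Lebesgue density on $\E$.
\end{lemma}

\begin{proof}
Normalizing the vectors $\dot q_{ij}$ in (\ref{rho}), write $\rho(h)=\int|h^\top u|\,\omega(du)$ for a finite measure $\omega$ on the unit vectors of $\R^d$. Put
\[
e_h(u,\tau)=1\{0<\tau\le h^\top u\}-1\{h^\top u<\tau\le0\}.
\]
The integral $W(h)$ of $e_h$ against white noise with intensity $\omega(du)\,d\tau$ has the required covariance. It has a continuous version by Kolmogorov's criterion. By scaling, $E\sup_{\|h\|\le R}|W(h)|\le K\sqrt R$. Markov's inequality and the Borel--Cantelli lemma along $R=2^l$ give $W(h)=o(\|h\|^2)$ as $\|h\|\to\infty$. So $Z$ attains its maximum.

For $h\in\E$ and $b\in N$ we have $Z(h+b)=Z(h)-\frac12b^\top Vb$. As $\R^d=\E\oplus N$, all maximizers lie in $\E$. A continuous Gaussian process on a $\sigma$-compact metric space, whose increments between distinct points have positive variance, almost surely has at most one maximizer (\cite{kp}, Lemma 2.6). Hence $T$ is unique, and so is the maximizer $T_R$ of $Z$ over $\E_R=\{h\in\E:\|h\|\le R\}$.

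For $y\in\E$ put $Z_y(h)=Z(h)+y^\top Vh$. Since $W$ has stationary increments, the maximizer of $Z_y$ has the law of $T+y$. The vector $Vy$ lies in $N^\perp$, which is the range of $\Gamma=\int uu^\top\omega(du)$. Write $Vy=\Gamma w$. For $\|h\|\le R$,
\[
y^\top Vh=\iint e_h(u,\tau)\,u^\top w\,1\{|\tau|\le R\}\,d\tau\,\omega(du).
\]
Thus, on $\E_R$, passing from $Z$ to $Z_y$ shifts the white noise by a square integrable function. By the Cameron--Martin theorem, the two processes have equivalent laws on $\E_R$.

Let $A\subset\E$ be a bounded Borel set with $\Pr(T\in A)>0$. Choose $R$ such that $A+y\subset\E_R$ for all $y\in\E_1$. For each such $y$, the maximizer of $Z_y$ over $\E_R$ lies in $A+y$ with positive probability. By equivalence, so does $T_R$. Fubini's theorem now gives
\[
0<\int_{\E_1}\Pr(T_R\in A+y)\,dy\le\operatorname{Leb}_{\E}(A).
\]
Hence the law of $T$ is absolutely continuous on $\E$.
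\end{proof}

\end{document}
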